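# Iterated Random Binning: Polynomial Bounds on the Tsallis Secrecy Capacity of Every Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-alphabet memoryless wiretap channels with stochastic encoders. Leakage is measured by the Tsallis divergence of order $\alpha>1$ from a uniform message and an independent i.i.d. eavesdropper output. The known single-letter formulas can give no positive rate even when the ordinary secrecy capacity $C_S$ is positive. Let $C_\alpha$ be the capacity with the best i.i.d. reference. For every finite $\alpha$, we prove that all channels satisfy
$$c\,\big(C_S/\log|\mathcal X|\big)^{\kappa}\le C_\alpha\le C_S,$$
where $\mathcal X$ is the input alphabet and neither $c>0$ nor $\kappa$ depends on the channel. Any $\kappa>3$ works for $\alpha\le2$, and $\kappa=7\lceil\alpha\rceil$ works for $\alpha>2$. The latter bound comes from iterating random binning, with bins of constant size, at an unstable fixed point. Conversely, binary symmetric channels force $\kappa\ge\max\{2,\log_2\alpha\}$, and no exponent works at order infinity. As a by-product, the single-letter rate proposed for $\alpha>2$ is not the capacity in general.

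## I. Introduction

The strength of a secrecy guarantee depends on the divergence in which it is stated. For $\alpha\in(1,\infty)$, the Tsallis and Rényi divergences are
$$T_\alpha(P\|Q)=\frac{1}{\alpha-1}\Big(\sum_xP(x)^\alpha Q(x)^{1-\alpha}-1\Big),\qquad D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}.$$
Both approach the KL divergence $D$ as $\alpha\to1$. Larger orders put more weight on rare events, up to $D_\infty(P\|Q)=\log\max_xP(x)/Q(x)$. A basic question is how much rate these stronger guarantees cost.

Take a wiretap channel with legitimate channel $V(y|x)$ and eavesdropper channel $W(z|x)$. Its ordinary secrecy capacity [3], [4], [5, Thm. 22.1] is
$$C_S=\max_{p(u,x):\ |\mathcal U|\le|\mathcal X|}\big[I(U;Y)-I(U;Z)\big].\tag{1}$$
Fix an input distribution $p$, put $q=pW$, and impose the stronger requirement
$$T_\alpha\big(p(m,z^n)\,\big\|\,p^U(m)\,q^n(z^n)\big)\to0,\tag{2}$$
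where $p^U$ is uniform on the messages. We write $C_\alpha(q)$ for the resulting capacity and $C_\alpha=\sup_pC_\alpha(pW)$. At order one, (2) is the effective secrecy of Hou and Kramer [6], and it costs no rate once $q$ is optimized.

Kavian, Mojahedian, Yassaee, Mirmohseni and Aref [1] extended the output statistics of random binning (OSRB) method [2] to all Tsallis orders. Under (2) they obtained the rate
$$R_\alpha(q)=\max_{\substack{p(u,x)\\pW=q}}\ \min_{t(z|u,x)}\Big\{I(U;Y)-D\big(t(z|u)\|q\,|\,p(u)\big)+\tfrac{\alpha}{\alpha-1}D\big(t(z|u,x)\|W\,|\,p(u,x)\big)\Big\}.\tag{3}$$
Yu and Tan [7] had stated this expression as the capacity for $\alpha\in(1,2]$, and [1] offers it as a candidate for $\alpha>2$. The underlying resolvability problem is solved at all orders [8], [9], and finite-length optimality results are known for a noiseless legitimate channel [10]. These results do not say how much of $C_S$ survives when the legitimate receiver is only slightly better than the eavesdropper.

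We answer this question up to a polynomial. Let $\kappa^*(\alpha)$ be the infimum of those $\kappa$ for which some $c>0$ satisfies
$$C_\alpha\ge c\,\big(C_S/\log|\mathcal X|\big)^\kappa\tag{4}$$
on all finite-alphabet wiretap channels with $|\mathcal X|\ge2$. Our main result, Theorem 6, is
$$\begin{aligned}2\le\ &\kappa^*(\alpha)\le3&&(1<\alpha\le2),\\ \max\{2,\log_2\alpha\}\le\ &\kappa^*(\alpha)\le7\lceil\alpha\rceil&&(2<\alpha<\infty).\end{aligned}$$
Thus every finite order has a polynomial price, and the degree of the polynomial must grow with the order. We do not determine $\kappa^*(\alpha)$ exactly.

No bound of the form (4) follows from (3), which gives no positive rate for two sufficiently close binary symmetric channels (Corollary 2). Hiding a bit in the parity of $\ell$ inputs, as in [3], does not suffice either. For channel correlations $\rho>\sigma$, this gives a rate of about $(\rho^{2\ell}-\alpha\sigma^{2\ell})/(2\ell)$, which is exponentially small in $1/(\rho-\sigma)$.

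Our construction treats a whole random bin as a new input letter and bins again. We tune the recursion so that the legitimate receiver stays at an unstable fixed point, while the eavesdropper drifts away geometrically. A refinement of the moment expansion of [1] keeps the $\lceil\alpha\rceil$-th moment under control at every level.

The variance recursion is the one for directed polymers on hierarchical lattices [11], [12]. Amplification at an unstable fixed point appears in [13], and alternating two operations to separate distributions appears in [14]. For $\alpha\le2$ we use sign synchronization on a random graph [15], analyzed by the interpolation method of [16], [17].

Section II fixes notation. Section III introduces a quadratic measure of the legitimate receiver's advantage. Section IV analyzes the binning constructions, and Section V derives the wiretap bounds and their converses. Section VI concludes.

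## II. Preliminaries

### A. Notations and definitions

Channel alphabets are finite, and logarithms are natural unless a base is shown. A code has a uniform message $M$, a stochastic encoder $p(x^n|m)$ and a decoder. It uses no shared key. A rate is achievable if the average error probability vanishes and (2) holds. At $\alpha=\infty$ we use $D_\infty$ in (2).

**Definition 1.** A *test channel of length $N$* for $p$ is a finite random variable $U$ together with a kernel $p(x^N|u)$ under which $X^N$ is i.i.d. with law $p$.

Its likelihood ratio at the eavesdropper is $L(u,z^N)=p(z^N|u)/q^N(z^N)$. Let $\mathbb E_0$ denote expectation under the product law $p(u)q^N(z^N)$, and put
$$T_2(U;Z^N)=\mathbb E_0L^2-1,\qquad D_k(U;Z^N)=\frac1{k-1}\log\mathbb E_0L^k.$$
We have $I(U;Z^N)=\mathbb E_0[L\log L]$, and $\mathbb E_UL(U,z^N)=1$ whenever $q^N(z^N)>0$. The same notation applies to $Y^N$, with $pV$ in place of $q$.

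**Definition 2.** The *$a$-fold concatenation* of a test channel uses $a$ independent copies on consecutive blocks. Its *binning with bin size $b$* has the auxiliary variable $U'=(U_1,\dots,U_b)$, a list of independent copies of $U$. The transmitter picks one entry uniformly at random and applies $p(x^N|u)$ to it.

Both operations produce test channels. Concatenation multiplies the length and $D_k$ by $a$, and raises $1+T_2$ to the power $a$. Binning preserves the length and has likelihood ratio $L'=\frac1b\sum_jL(U_j,z^N)$.

### B. Counting

A partition of $\{1,\dots,k\}$ into $k-j$ blocks is determined by a spanning forest with $j$ edges. The number of such partitions is therefore at most
$$\binom k2^{j}\Big/j!.\tag{5}$$

### C. Some useful inequalities

The divergence $D_\alpha$ is nondecreasing in $\alpha$ [18], and $T_\alpha\to0$ exactly when $D_\alpha\to0$. In particular, (2) implies $I(M;Z^n)\to0$, so $C_\alpha\le C_S$.

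Since $x\log x$ has a positive fourth derivative,
$$x\log x\ge(x-1)+\tfrac12(x-1)^2-\tfrac16(x-1)^3,\qquad x\ge0.\tag{6}$$
Jensen's inequality gives $(\alpha-1)D_\alpha(P\|Q)\ge\mathbb E_{P'}\log(P^\alpha Q^{1-\alpha}/P')$ for any distribution $P'$. Equivalently,
$$D(P'\|Q)\le D_\alpha(P\|Q)+\frac{\alpha}{\alpha-1}D(P'\|P).\tag{7}$$

## III. The Quadratic Advantage

Let $X\sim p$, and let $g:\mathcal X\to[-1,1]$ satisfy $\mathbb Eg(X)=0$. Define
$$g_Y(y)=\mathbb E[g(X)\mid Y=y],\qquad v_Y=\mathbb E\,g_Y(Y)^2,$$
and define $g_Z,v_Z$ in the same way. The *quadratic advantage* of the channel is
$$\Gamma=\sup_{p,g}\,(v_Y-v_Z)\in[0,1].$$
The $\chi^2$ characterization of less noisy channels [19] says that $\Gamma=0$ exactly when $C_S=0$. We need a quantitative version.

**Lemma 1.** *Every wiretap channel satisfies $C_S\le2\lceil\log_2|\mathcal X|\rceil\;\Gamma\log(e/\Gamma)$, where the right side is zero if $\Gamma=0$.*

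The proof is in Appendix A.

## IV. Statistics of Iterated Random Binning

Throughout this section, $p$ and $g$ are as in Section III and satisfy
$$v_Y>0,\qquad v_Z\le(1-\epsilon)v_Y\quad\text{for some }\epsilon\in(0,1].\tag{8}$$

### A. One binning step

The next proof uses the partition expansion and Harris' inequality as in [1, Thm. 1]. Since our bins have constant size, we must keep the exact coefficient of the leading correction.

**Lemma 2.** *Let $k\ge2$ be an integer, and let $U'$ be the binning of $U$ with bin size $b$. Suppose that $D_k(U;Z^N)\le\log B$ and $\eta:=\binom k2B/b\le1$. Then*
$$T_2(U';Z^N)=T_2(U;Z^N)/b,\tag{9}$$
$$\mathbb E_0L'^k\le1+\binom k2T_2(U';Z^N)+\eta^2.\tag{10}$$
*If $k\ge3$, then also*
$$I(U';Z^N)\ge\frac12T_2(U';Z^N)-\frac{B^2}{6b^2}.\tag{11}$$
*The same holds with $Y^N$ in place of $Z^N$.*

*Proof.* For fixed $z^N$, the variables $L(U_j,z^N)-1$ are independent and centered. This gives (9). For $k\ge3$ it also gives
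$$\mathbb E_0(L'-1)^3=b^{-2}\,\mathbb E_0(L-1)^3\le b^{-2}\,\mathbb E_0L^3\le B^2/b^2,$$
so (11) follows from (6).

To prove (10), expand $L'^k$ and group the index tuples by their pattern of equalities:
$$\mathbb E_0L'^k=\sum_\pi w_\pi\,\mathbb E_{Z^N}\prod_{A\in\pi}\mathbb E_UL^{|A|}.$$
Here $\pi$ runs over the partitions of $\{1,\dots,k\}$, and $w_\pi$ is the probability that $k$ independent uniform indices in $\{1,\dots,b\}$ have pattern $\pi$. Thus $\sum_\pi w_\pi=1$, and $w_\pi\le b^{-j}$ if $\pi$ has $k-j$ blocks.

For fixed $z^N$, the weights $p(u)L(u,z^N)$ form a probability distribution. Under it, nonnegative powers of $L$ are positively correlated, by Harris' inequality. Since $\sum_{A\in\pi}(|A|-1)=j$, we obtain
$$\prod_{A\in\pi}\mathbb E_UL^{|A|}\le\mathbb E_UL^{j+1}.$$
Moreover, $1\le\mathbb E_0L^{j+1}\le B^j$ for $j\le k-1$. By (5),
$$\mathbb E_0L'^k-1\le\sum_{j=1}^{k-1}\frac{\binom k2^j}{j!\,b^j}\big(\mathbb E_0L^{j+1}-1\big)\le\binom k2\frac{T_2(U;Z^N)}b+\sum_{j\ge2}\frac{\eta^j}{j!}.$$
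The last sum is at most $\eta^2$. ∎

### B. Iteration at a fixed point

For an integer $k\ge3$, put
$$a=2k^34^k,\qquad\kappa_k=\frac{\log a}{\log(3/2)}.\tag{12}$$
Since $a\le16^k$, we have $\kappa_k<7k$.

**Theorem 1.** *Under (8), for each integer $k\ge3$ there is a test channel with*
$$N\le\frac{2a}{v_Y}\Big(\frac{4k}\epsilon\Big)^{\kappa_k},\qquad I(U;Y^N)-D_k(U;Z^N)\ge\frac1{5a}.$$

*Proof.* One *level* consists of $a$-fold concatenation followed by binning with $b=2a$. At either output, a level maps $T_2$ to $((1+T_2)^a-1)/(2a)$. Let $\tau$ be the unique positive fixed point of this map. Then
$$\frac1a\le\tau\le\frac4{3a},\tag{13}$$
because $(1+1/a)^a<3$ and $a\log(1+\frac4{3a})\ge\frac43-\frac8{9a}>\log\frac{11}3$.

We construct test channels, indexed by $h\ge0$, that satisfy
$$T_2(U;Y^N)=\tau,\qquad T_2(U;Z^N)=y_h\tau\ \text{ with }y_h<1,\tag{14}$$
$$\max\{D_k(U;Y^N),D_k(U;Z^N)\}\le\tfrac{k+1}2\,\tau.\tag{15}$$

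*Step 1: initialization.* Put $N_0=\lceil1/v_Y\rceil\le2/v_Y$, and define $t>0$ by $(1+t^2v_Y)^{N_0}=1+\tau$. Then
$$t^2\le N_0t^2v_Y\le\tau<1.$$
Let $S$ be a uniform sign, and let $p(x|s)=p(x)(1+tsg(x))$. This test channel has likelihood ratios $1+tsg_Y(y)$ and $1+tsg_Z(z)$. We start from its $N_0$-fold concatenation. By convexity of $v\mapsto(1+t^2v)^{N_0}-1$, condition (14) holds with $y_0\le1-\epsilon$.

Odd powers of $S$ average to zero, and $|g_Y|\le1$. Hence
$$\mathbb E_0(1+tSg_Y)^k\le1+v_Y\sum_{j\ge1}\binom k{2j}t^{2j}\le1+\binom k2\frac{t^2v_Y}{1-k^2t^2}.$$
By (12) and (13), $k^2t^2\le1/(k+1)$. Therefore
$$D_k(U;Y^{N_0})\le\tfrac{k+1}2N_0t^2v_Y\le\tfrac{k+1}2\tau.$$
The same bound holds for $Z^{N_0}$, since $v_Z\le v_Y$. This proves (15) for $h=0$.

*Step 2: second moments.* A level leaves $T_2(U;Y^N)=\tau$ unchanged, while
$$y_{h+1}=\frac{(1+\tau y_h)^a-1}{2a\tau}.$$
As a polynomial in $y_h$, the right side has nonnegative coefficients that sum to one. Its constant term is zero and its linear coefficient is $1/2$. Hence $y_{h+1}\le(y_h+y_h^2)/2<1$, and
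$$\frac{y_{h+1}}{1-y_{h+1}}\le\frac{1+y_h}{2+y_h}\cdot\frac{y_h}{1-y_h}\le\frac23\cdot\frac{y_h}{1-y_h}.$$
So (14) holds at every level, with
$$y_h\le(2/3)^h/\epsilon.\tag{16}$$

*Step 3: moments of order $k$.* Assume (15) at level $h$. After concatenation, both values of $D_k$ are at most $\frac23(k+1)$, by (13). We may therefore take $B=2^{k+1}$ in Lemma 2. Since $B^2=2a/k^3$,
$$\eta^2=\frac{(k-1)^2}{8ka}\le1,\qquad\frac{\eta^2}{k-1}\le\frac\tau8,\qquad\frac{B^2}{6b^2}=\frac1{12k^3a}\le\frac\tau{324}.$$
At level $h+1$, inequalities (10) and (11) now give
$$D_k(U;Y^N)\le\frac k2\tau+\frac\tau8,\qquad D_k(U;Z^N)\le\frac k2y_{h+1}\tau+\frac\tau8,\qquad I(U;Y^N)\ge\frac\tau2-\frac\tau{324}.\tag{17}$$
In particular, (15) is preserved.

*Step 4: termination.* Stop at $h=\lceil\log(4k/\epsilon)/\log(3/2)\rceil$. By (16), $y_h\le1/(4k)$. Then (17) gives $D_k(U;Z^N)\le\tau/4$, and
$$I(U;Y^N)-D_k(U;Z^N)\ge\frac\tau5\ge\frac1{5a}.$$
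The length is $N_0a^h\le(2a/v_Y)(4k/\epsilon)^{\kappa_k}$. ∎

### C. Binning with the cuts of a graph

At order two, cosets of the cut space of a random graph give a better exponent.

**Theorem 2.** *Under (8), there is a sequence of test channels with lengths $N\to\infty$ such that*
$$D_2(U;Z^N)=O(1),\qquad\liminf\frac1NI(U;Y^N)\ge\frac{v_Y\epsilon^3}{17}.$$

The proof is in Appendix B.

## V. Applications

### A. Achievable rates for the wiretap channel

The next lemma is the i.i.d. rate of [1, Cor. 2], applied to a block of channel uses. We include a direct proof.

**Lemma 3.** *Let $k\ge2$ be an integer and $1<\alpha\le k$. Every test channel of length $N$ for $p$ satisfies*
$$C_\alpha(pW)\ge\frac1N\big[I(U;Y^N)-D_k(U;Z^N)\big].$$

*Proof.* We may assume that the right side is positive. Choose $R>0$ and $R'>D_k(U;Z^N)$ with $R+R'<I(U;Y^N)$. For each of $\lceil e^{nR}\rceil$ messages, draw an independent bin of size $b=\lceil e^{nR'}\rceil$ from the $n$-fold concatenation. Transmit as in Definition 2.

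By the channel coding theorem for $p(y^N|u)$, the expected decoding error vanishes. Apply Lemma 2 with $B=\exp(nD_k(U;Z^N))$, so that $\eta\to0$. The expected leakage in $T_k$ equals $(\mathbb E_0L'^k-1)/(k-1)$, which is at most $\eta+\eta^2$. Hence some sequence of codebooks makes both the error and the leakage vanish.

Monotonicity in the order gives (2). For lengths not divisible by $N$, append independent symbols with law $p$. This does not change the leakage. ∎

**Theorem 3.** *Assume (8). Then*
$$C_\alpha(pW)\ge\frac{v_Y\epsilon^3}{17}\qquad(1<\alpha\le2).$$
*For $2<\alpha<\infty$, with $k=\lceil\alpha\rceil$ and $a,\kappa_k$ as in (12),*
$$C_\alpha(pW)\ge\frac{v_Y}{10a^2}\Big(\frac\epsilon{4k}\Big)^{\kappa_k}.$$

*Proof.* Apply Lemma 3 to the test channels of Theorems 2 and 1, respectively. ∎

### B. Converse bounds

By Fano's inequality, it suffices to bound $I(M;Y^n)$ for an arbitrary code. Write $\Lambda_n=D_\alpha(p(m,z^n)\|p^Uq^n)$ for its leakage. The first bound is a standard change of measure.

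**Theorem 4.** *If $V$ and $W$ have the same output alphabet and $1<\alpha<\infty$, then*
$$C_\alpha\le\frac\alpha{\alpha-1}\max_xD\big(V(\cdot|x)\,\|\,W(\cdot|x)\big).$$

*Proof.* In (7), let $P'$ be the law of $(M,Y^n)$, let $P$ be the law of $(M,Z^n)$, and let $Q=p^Uq^n$. Then $I(M;Y^n)\le D(P'\|Q)$ and $D_\alpha(P\|Q)=\Lambda_n\to0$. Data processing gives $D(P'\|P)\le n\max_xD(V(\cdot|x)\|W(\cdot|x))$. ∎

The second bound has an exponent that grows with the order. It compares the eavesdropper with a chain of improved channels and gains a factor $1/\alpha$ at each link.

**Theorem 5.** *Let $q=pW$ and $pV$ be strictly positive, and let $0<\delta\le\Delta$. Suppose that every signed measure $\nu$ on $\mathcal X$ of total mass zero satisfies*
$$\sum_y\frac{(\nu V)(y)^2}{(pV)(y)}\le e^{2\delta}\sum_z\frac{(\nu W)(z)^2}{q(z)},\tag{18}$$
*and that $W(z|x)\ge(1-e^{-\Delta})q(z)$ for all $x,z$. Then, for $2\le\alpha<\infty$,*
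$$C_\alpha(q)\le\alpha\Big(\frac\delta\Delta\Big)^{\log_2\alpha}\log\frac1{\min_zq(z)}.$$
*If $2\delta\le\Delta$, then also $C_\infty(q)=0$.*

*Proof.* For $0\le t\le\Delta$, the matrix $W_t(z|x)=q(z)+e^t(W(z|x)-q(z))$ is a channel. Given a code, put
$$f_t(m,z^n)=\sum_{x^n}p(x^n|m)\prod_{i=1}^n\frac{W_t(z_i|x_i)}{q(z_i)},\qquad A(t)=\log\|f_t\|_2^2.$$
Norms and inner products are taken under $p^Uq^n$. We have $f_t\ge0$ and $\|f_t\|_1=1$, so
$$A(t)\le\log\|f_t\|_\infty\le n\log\frac1{\min_zq(z)}.\tag{19}$$
Define
$$K_W(x,x')=\sum_z\frac{(W(z|x)-q(z))(W(z|x')-q(z))}{q(z)},$$
and define $K_V$ likewise from $V$ and $pV$. Summing over $z^n$ gives
$$\langle f_s,f_t\rangle=\mathbb E\prod_{i=1}^n\big(1+e^{s+t}K_W(X_i,X_i')\big),\tag{20}$$
where $X^n$ and $X'^n$ are conditionally independent encodings of the same uniform message.

The same calculation gives
$$\exp D_2\big(p(m,y^n)\,\|\,p^U(pV)^n\big)=\mathbb E\prod_{i=1}^n\big(1+K_V(X_i,X_i')\big).$$
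For a real vector $c$ on $\mathcal X$, apply (18) to $\nu=c-(\sum_xc_x)p$. This shows that $0\preceq K_V\preceq e^{2\delta}K_W$ in the positive semidefinite order. Adding the all-ones matrix and taking tensor powers preserves this order. Hence
$$I(M;Y^n)\le D_2\big(p(m,y^n)\,\|\,p^U(pV)^n\big)\le A(\delta).\tag{21}$$

Now let $2t\le\Delta$. By (20), $\|f_t\|_2^2=\langle f_0,f_{2t}\rangle$. Hölder's inequality, followed by interpolation between the norms of orders one and two, yields
$$\|f_t\|_2^2\le\|f_0\|_\alpha\,\|f_{2t}\|_{\alpha/(\alpha-1)}\le\|f_0\|_\alpha\,\|f_{2t}\|_2^{2/\alpha}.$$
Taking logarithms,
$$A(t)\le\Big(1-\frac1\alpha\Big)\Lambda_n+\frac1\alpha A(2t).$$
Iterating $J=\lfloor\log_2(\Delta/\delta)\rfloor$ times gives $A(\delta)\le\Lambda_n+\alpha^{-J}A(2^J\delta)$. Since $\alpha^{-J}\le\alpha(\delta/\Delta)^{\log_2\alpha}$, the first claim follows from (19) and (21).

At order infinity, $\|f_\delta\|_2^2\le\|f_0\|_\infty\|f_{2\delta}\|_1$ gives $A(\delta)\le\Lambda_n$ directly. ∎

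### C. Binary symmetric channels

Let all alphabets be $\{-1,1\}$, and let
$$V(y|x)=\frac{1+\rho xy}2,\qquad W(z|x)=\frac{1+\sigma xz}2,\qquad0<\sigma<\rho<1.$$
We fix $\sigma$ and let $\rho\downarrow\sigma$. With $H_b$ the binary entropy,
$$C_S=H_b\Big(\frac{1-\sigma}2\Big)-H_b\Big(\frac{1-\rho}2\Big)=\Theta(\rho-\sigma).$$

**Corollary 1.** *Fix $\sigma\in(0,1)$ and $\alpha\in(1,\infty)$. There are $c,c'>0$ such that, for all $\rho>\sigma$ sufficiently close to $\sigma$,*
$$c\,C_S^3\le C_\alpha\le c'\,C_S^2\qquad(\alpha\le2),$$
$$c\,C_S^{7\lceil\alpha\rceil}\le C_\alpha\le c'\,C_S^{\max\{2,\log_2\alpha\}}\qquad(\alpha>2).$$
*The lower bounds hold with uniform $q$. Moreover, $C_\infty=0$ for $\rho$ sufficiently close to $\sigma$.*

*Proof.* For the lower bounds, use Theorem 3 with uniform $p$ and $g(x)=x$. Then $v_Y=\rho^2$ and $\epsilon=1-\sigma^2/\rho^2$.

The quadratic upper bound follows from Theorem 4, since $D(V(\cdot|x)\|W(\cdot|x))\le(\rho-\sigma)^2/(1-\sigma^2)$.

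If $p$ has mean $\mu\in[-1,1]$, the ratio of the two sums in (18) is
$$\frac{\rho^2/(1-\rho^2\mu^2)}{\sigma^2/(1-\sigma^2\mu^2)}\le\frac{\rho^2(1-\sigma^2)}{\sigma^2(1-\rho^2)}=:e^{2\delta}.\tag{22}$$
Also $q(z)\ge(1-\sigma)/2$ and $W(z|x)/q(z)\ge(1-\sigma)/(1+\sigma)$. We can thus take $e^\Delta=(1+\sigma)/(2\sigma)$ for every $p$. Since $\delta=\Theta(\rho-\sigma)$, Theorem 5 gives the remaining claims. ∎

**Corollary 2.** *Fix $\sigma\in(0,1)$ and $\alpha\in(1,\infty)$. For $\rho>\sigma$ sufficiently close to $\sigma$, the rate (3) satisfies $R_\alpha(pW)\le0$ for every $p$, although $C_\alpha(q)>0$ for uniform $q$.*

*Proof.* Positivity is part of Corollary 1. Fix $p(u,x)$, and put
$$\beta=\frac\alpha{\alpha-1},\qquad\omega=\frac{\sigma(1-\sigma^2)}{4\beta},\qquad e_u=\mathbb E[X|U=u]-\mathbb EX.$$
Let $t(\cdot|u,x)$ have mean $\sigma x+\omega e_u$. This is possible because $\sigma+2\omega\le1$.

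We have $p(z|u)=\frac\sigma{\sigma+\omega}t(z|u)+\frac\omega{\sigma+\omega}q(z)$, so convexity gives
$$D\big(t(z|u)\|q\,|\,p(u)\big)\ge\Big(1+\frac{1-\sigma^2}{4\beta}\Big)I(U;Z).$$
Pinsker's inequality gives $I(U;Z)\ge\sigma^2\mathbb Ee_U^2/2$. Bounding the KL divergence by $T_2$, we get
$$\beta D\big(t\|W\,|\,p(u,x)\big)\le\frac{\beta\omega^2\,\mathbb Ee_U^2}{1-\sigma^2}\le\frac{1-\sigma^2}{8\beta}I(U;Z).$$
Finally, (22) says that $e^{2\delta}H(Z)-H(Y)$ is concave in $\mu$, so $I(U;Y)\le e^{2\delta}I(U;Z)$. The objective in (3) is therefore at most
$$\Big(e^{2\delta}-1-\frac{1-\sigma^2}{8\beta}\Big)I(U;Z),$$
which is nonpositive for small $\delta$. ∎

**Remark 1.** Corollary 2 rules out the candidate of [1] as a general capacity formula at every $\alpha\in(2,\infty)$. It also shows that the stochastic-encoder converse stated in [7] cannot hold in general for $\alpha\in(1,2]$. The achievability and resolvability results of those papers are unaffected.

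### D. All wiretap channels

**Theorem 6.** *Consider all finite-alphabet memoryless wiretap channels with $|\mathcal X|\ge2$, under criterion (2).*

1. *If $1<\alpha\le2$, then (4) holds for every $\kappa>3$, with $c>0$ depending only on $\kappa$.*
2. *If $2<\alpha<\infty$, then (4) holds for $\kappa=7\lceil\alpha\rceil$, with $c>0$ depending only on $\alpha$.*
3. *If $1<\alpha<\infty$ and $\kappa<\max\{2,\log_2\alpha\}$, then no $c>0$ makes (4) hold, even for binary symmetric channels. At $\alpha=\infty$ the same is true for every finite $\kappa$.*

*Proof.* Let $\kappa_0=3$ in the first case and $\kappa_0=\kappa_{\lceil\alpha\rceil}$ in the second. In both cases $\kappa_0<\kappa$.

For any $p,g$ with $v_Y>v_Z$, take $\epsilon=1-v_Z/v_Y$. Since $v_Y\le1$, we have $v_Y\epsilon^{\kappa_0}\ge(v_Y-v_Z)^{\kappa_0}$. Theorem 3 then gives $C_\alpha\ge c_0\Gamma^{\kappa_0}$, where $c_0=1/17$ in the first case and $c_0$ depends only on $\alpha$ in the second.

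On $[0,1]$, the function $\Gamma\log(e/\Gamma)$ is bounded by a constant multiple of $\Gamma^{\kappa_0/\kappa}$. Lemma 1 therefore gives
$$\big(C_S/\log|\mathcal X|\big)^\kappa\le c_1\Gamma^{\kappa_0},$$
with $c_1$ depending only on $\kappa_0$ and $\kappa$. This proves the first two parts. The third follows from Corollary 1 as $\rho\downarrow\sigma$. ∎

**Remark 2.** The factor $\log|\mathcal X|$ cannot be dropped from (4). Take erasure channels on $2^\ell$ symbols that deliver the input with probabilities $\frac12+\frac1{4\ell}$ and $\frac12$. Then $C_S=\frac14\log2$, while Theorem 4 gives $C_\alpha\le\alpha/(4(\alpha-1)\ell^2)$.

## VI. Conclusion

Iterated random binning converts ordinary secrecy into Tsallis secrecy of any finite order, relative to a suitable i.i.d. reference, with only a polynomial loss in normalized rate. The converse shows that the degree of this loss is at least two and is unbounded in the order. It remains open whether $\kappa^*(\alpha)=3$ for $1<\alpha\le2$, and where between $\log\alpha$ and $\alpha$ its growth lies. We have not addressed decoding complexity.

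## Appendix

### A. Proof of Lemma 1

The case $|\mathcal X|=1$ is trivial. Otherwise, write an optimal $U$ in (1) as a string of $\ell=\lceil\log_2|\mathcal X|\rceil$ bits. By the chain rule, some bit $\tilde U$, conditioned on some value of the preceding bits, satisfies
$$I(\tilde U;Y)-I(\tilde U;Z)\ge C_S/\ell.$$
Let $r=\mathbb P[\tilde U=1]$, and let $p_0,p_1$ be the two conditional input laws. For $s\in(0,1)$, put $p_s=(1-s)p_0+sp_1$ and
$$J_V(s)=-\frac{d^2}{ds^2}H(p_sV)=\sum_y\frac{((p_1-p_0)V)(y)^2}{(p_sV)(y)},$$
omitting outputs of probability zero. Define $J_W$ likewise.

Put $\bar s=\min\{s,1-s\}$. Let $g=\bar s\,(p_1-p_0)/p_s$ on the support of $p_s$, and $g=0$ elsewhere. Then $g$ has mean zero under $p_s$, and $|g|\le1$ because $p_s\ge\bar s\,(p_0+p_1)$. For the pair $(p_s,g)$,
$$v_Y=\bar s^{\,2}J_V(s),\qquad v_Z=\bar s^{\,2}J_W(s),\qquad\max\{v_Y,v_Z\}\le\mathbb E|g|\le2\bar s.$$
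Hence $J_V(s)-J_W(s)\le\min\{\Gamma,2\bar s\}/\bar s^{\,2}$.

Integrating the second derivatives twice gives
$$I(\tilde U;Y)-I(\tilde U;Z)=\int_0^1\min\{s,r\}\,(1-\max\{s,r\})\,\big(J_V(s)-J_W(s)\big)\,ds.$$
The weight in this integral lies between $0$ and $\bar s$. Therefore
$$\frac{C_S}\ell\le2\int_0^{1/2}\min\{\Gamma/s,2\}\,ds=2\Gamma\log(e/\Gamma).\qquad∎$$

### B. Proof of Theorem 2

*Construction.* Let $d\to\infty$ through the integers. Put $N=\lceil e^\epsilon d/(2v_Y)\rceil$ and $\lambda=2v_YN/d$, so that $\lambda>1$ and $\lambda\to e^\epsilon$.

Let $U=(i_\ell,j_\ell,S_\ell)_{\ell\le N}$ have independent uniform entries, with $i_\ell,j_\ell\in\{1,\dots,d\}$ and $S_\ell\in\{-1,1\}$. The transmitter draws a uniform $\theta\in\{-1,1\}^d$ and sends conditionally independent symbols
$$X_\ell\sim p(x)\big(1+S_\ell\theta_{i_\ell}\theta_{j_\ell}g(x)\big).$$
Averaging over the signs $S_\ell$ shows that this is a test channel.

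*The eavesdropper.* Let $\theta'$ be an independent copy of $\theta$, and let $\Omega=\frac1d\sum_i\theta_i\theta_i'$. Then
$$\mathbb E_0L^2=\mathbb E(1+v_Z\Omega^2)^N\le\mathbb Ee^{v_ZN\Omega^2}.$$
For a standard Gaussian $G$ and $c\ge0$, we have $e^{c\Omega^2}=\mathbb E_Ge^{\sqrt{2c}\,G\Omega}$. Also $\mathbb Ee^{x\Omega}\le e^{x^2/(2d)}$ for real $x$. For large $d$ it follows that
$$\mathbb E_0L^2\le\mathbb Ee^{v_ZNG^2/d}=(1-2v_ZN/d)^{-1/2}.$$
This is bounded, because $2v_ZN/d\le(1-\epsilon)\lambda\to(1-\epsilon)e^\epsilon<1$.

*The legitimate receiver.* Given $\theta$, the observations $O_\ell=(i_\ell,j_\ell,S_\ell,Y_\ell)$ are i.i.d. Each has density $1+\theta_i\theta_jSg_Y(Y)$ with respect to the law $Q_0$ under which $(i,j,S)$ is uniform and $Y\sim pV$ is independent of it. Extend them to an infinite sequence.

Introduce a side observation $G_\gamma=\sqrt\gamma\,\theta+G$, where $G$ is now an independent standard Gaussian vector. Define
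$$F(\ell,\gamma)=D\big(P_{O^\ell,G_\gamma}\,\big\|\,Q_0^\ell\times\mathcal N(0,I_d)\big),\qquad w(\ell,\gamma)=\frac1d\sum_i\mathbb E\big[\langle\theta_i\rangle^2\big],$$
where $\langle\cdot\rangle$ is the posterior mean given $(O^\ell,G_\gamma)$. Then $F(N,0)=I(U;Y^N)$.

Up to a term independent of $\gamma$, $F$ equals $d\gamma/2-I(\theta;G_\gamma|O^\ell)$. The I-MMSE identity [20] states that the $\gamma$-derivative of this mutual information is $\frac12\mathbb E\|\theta-\langle\theta\rangle\|^2$. Hence
$$\partial_\gamma F(\ell,\gamma)=\frac d2\,w(\ell,\gamma).\tag{23}$$

Given $(O^\ell,G_\gamma)$, the next observation has density $1+\langle\theta_i\theta_j\rangle Sg_Y(Y)\le2$ with respect to $Q_0$. The chain rule, (6) and the symmetry of $S$ give
$$\log2\ge F(\ell+1,\gamma)-F(\ell,\gamma)\ge\frac{v_Y}{2d^2}\sum_{i,j}\mathbb E\big[\langle\theta_i\theta_j\rangle^2\big]\ge\frac{v_Y}2w(\ell,\gamma)^2.\tag{24}$$
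For the last step, consider the overlap $\frac1d\sum_i\theta_i^{(1)}\theta_i^{(2)}$ of two conditionally independent posterior samples. Its mean is $w$, and its second moment is $d^{-2}\sum_{i,j}\mathbb E[\langle\theta_i\theta_j\rangle^2]$.

Set $\gamma=\lambda-1$. For $s\in[0,1]$, let $K_s$ be Poisson with mean $sN$, and put $\Phi(s)=\mathbb EF(K_s,(1-s)\gamma)$. The bounds in (23) and (24) justify termwise differentiation, and give
$$\Phi'(s)\ge\min_{w\in\mathbb R}\Big\{\frac{Nv_Y}2w^2-\frac{d\gamma}2w\Big\}=-\frac{d\gamma^2}{4\lambda}.$$

The best linear estimate of $\theta_i$ from $G_x$ has mean-square error $1/(1+x)$, so $w(0,x)\ge x/(1+x)$. By (23), $\Phi(0)\ge\frac d2(\gamma-\log(1+\gamma))$. Therefore
$$\Phi(1)\ge d\Big(\frac{\lambda-\lambda^{-1}}4-\frac{\log\lambda}2\Big)=\frac d2\big(\sinh\log\lambda-\log\lambda\big)\ge\frac d{12}(\log\lambda)^3.$$

Finally, (24) and $\mathbb E|K_1-N|\le\sqrt N$ give $F(N,0)\ge\Phi(1)-\sqrt N$. Since $d/N=2v_Y/\lambda$,
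$$\liminf\frac1NI(U;Y^N)\ge\frac{v_Y\epsilon^3}{6e^\epsilon}\ge\frac{v_Y\epsilon^3}{17}.\qquad∎$$
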